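# LIMITS OF SLOW ANNEALING: LOWER BOUNDS OVER ALL ISING PATHS AND TEMPERING LADDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Annealing reaches a target distribution through a path of intermediate ones, and recent theory bounds its tracking error by the action of that path divided by the running time. When the temperature path fails, the usual remedy is to design or learn a better one. We prove that this remedy can be unavailable, even for targets that are easy to sample.

We construct a rank-one antiferromagnetic Ising model on $d$ spins, with $O(d)$-bit couplings, that has a polynomial-time sampler. Consider any continuous path of Ising models on the same spins that starts at a product law, and any reversible moves that change at most $10^{-5}d$ spins. The annealed process either ends at constant total-variation distance from the target, incurs forward-KL tracking error $\Omega(d)$ on the way, or runs for doubly exponential time. With the same moves, simulated and parallel tempering have exponentially small spectral gap on every polynomially long, equally weighted ladder of Ising models ending at the target.

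We also construct a zero-field ferromagnet for which every path from a product law, with interactions of order at most $d^{1/10}/4$, has Glauber action $\exp(\Omega(d^{2/5}))$. In contrast, every strictly positive target has a path of unrestricted order and action at most $3d^3$, built from its unmasking posteriors. The lower bounds are unconditional, and the path may depend arbitrarily on the target.

## 1 INTRODUCTION

Local Markov chains can take exponentially long to move between the modes of a high-dimensional distribution. Annealing and tempering avoid such moves by approaching the target through intermediate distributions. These usually come from the same family as the target, with modified temperature, couplings or fields, because their energies must be evaluated at every update.

The cost of this strategy depends on the path. Guo et al. (2025) and He et al. (2026) bound the reverse-KL tracking error by the transport action of the path divided by the running time. Anonymous (2026) proves forward-KL bounds for jump processes and applies them to mean-field Ising and Potts ferromagnets, including temperatures at which Glauber dynamics mixes exponentially slowly. These results reduce sampling to finding a path of polynomial action.

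The obstructions known to us concern prescribed paths. Bhatnagar & Randall (2004) show that temperature ladders fail for the mean-field Potts model, and they also show that changing the intermediate distributions can repair tempering for a mean-field model. Chehab et al. (2025) and Chen & Liu (2026) prove lower bounds for geometric interpolation. Such failures motivate optimized and learned paths (Syed et al., 2021; Máté & Fleuret, 2023). In continuous space, McBride et al. (2026) conjecture that changing the path cannot systematically remove the bottleneck. This raises the question: *Can every efficiently samplable Ising model be reached by annealing through suitably chosen Ising models?*

We answer it negatively, both for processes that track their path and for tempering. Near a frozen target, local dynamics conserves the weights of exponentially many modes. For our targets, these weights constrain a low-order Hamiltonian so strongly that it cannot lower the barriers without first changing the weights. Our contributions are as follows:

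1. For an efficiently samplable rank-one antiferromagnet with large integer weights, we prove a tracking lower bound simultaneously over all continuous Ising paths from a product law and all local reversible generators (Theorem 1).
2. For the same target and moves, we bound the spectral gap of simulated and parallel tempering over all Ising ladders with exchanges between adjacent levels (Theorem 2).
3. For an explicit ferromagnet, we rule out polynomial action even when the path may use interactions of polynomially large order. The tracking lower bound in this case is inverse-polynomial for each fixed order (Theorem 3). Unmasking paths show that some restriction on the intermediate laws is necessary (Proposition 2).

## 2 PRELIMINARIES

Let $\Omega=\{-1,+1\}^d$ and $x_S=\prod_{i\in S}x_i$. For a function on a cube, $\|f\|$ denotes its $L^2$ norm under the uniform law. Constants $c,C$ are positive and absolute, and $d$ is sufficiently large.

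**Definition 1 (Order and locality).** A strictly positive law $\pi$ on $\Omega$ has *order $k$* if $\log\pi$ is a polynomial of degree at most $k$. Laws of order one are *product laws*, and laws of order two are *Ising laws*. A generator with rates $p(x,y)$ is *$r$-local for $\pi$* if it is reversible with respect to $\pi$, has total jump rate at most one at every state, and changes at most $r$ spins per jump.

An Ising law may thus have fields and couplings of any sign and size, on any pairs of spins. Random-scan heat-bath and Metropolis updates of blocks of size $r$ are $r$-local.

### 2.1 Annealed Jump Processes and Action

Let $(\pi_s)_{s\in[0,1]}$ be a continuous path of positive laws. Let $L_s$ be $r$-local for $\pi_s$, with rates $p_s$ continuous in $s$. The annealed process has generator $L_{t/T}$ and law $\rho_t$ at time $t\in[0,T]$.

**Definition 2 (Action; He et al., 2026).** For a $C^1$ path, put $c_s(x,y)=\pi_s(x)p_s(x,y)$ and

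$$\mathcal A_0(\pi)=\inf_J\int_0^1\sum_{\{x,y\}}\frac{J_s(x,y)^2}{c_s(x,y)}\,ds .$$

The infimum is over antisymmetric fluxes that vanish where $c_s=0$ and satisfy $\partial_s\pi_s(x)+\sum_yJ_s(x,y)=0$.

He et al. (2026, Theorem 4.3) prove that $\rho_0=\pi_0$ implies $\mathrm{KL}(\pi_1\|\rho_T)\le\mathcal A_0(\pi)/(4T)$. Applying this to initial segments of the path and using Pinsker's inequality gives

$$\max_{t\le T}\|\rho_t-\pi_{t/T}\|_{\mathrm{TV}}\le\sqrt{\mathcal A_0(\pi)/(8T)}.\tag{1}$$

The $\alpha$-actions of Anonymous (2026) satisfy $\mathcal A_\alpha\ge\mathcal A_0$, so our lower bounds apply to them as well.

### 2.2 Tempering

A *ladder* is a sequence of laws $\nu_0,\dots,\nu_n$ on $\Omega$ ending at the target.

An *$r$-local simulated tempering chain* is a reversible chain on $\Omega\times\{0,\dots,n\}$ with stationary law $w_j\nu_j(x)$, where $w$ is a positive probability vector. Each step either changes $j$ by one and keeps $x$, or keeps $j$ and changes at most $r$ spins.

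An *$r$-local parallel tempering chain* is a reversible chain on $\Omega^{n+1}$ with stationary law $\nu_0\otimes\dots\otimes\nu_n$. Each step either swaps the states at two adjacent levels, or changes at most $r$ spins at one level.

In both cases the transition probabilities are otherwise arbitrary.

## 3 LOWER BOUNDS OVER ALL ISING PATHS

We define the target and its sampler in Section 3.1. We treat slow annealing in Section 3.2 and tempering in Section 3.3.

### 3.1 An Efficiently Samplable Rank-One Antiferromagnet

**Assumption 1 (Parameters).** The move size satisfies $1\le r\le d$, and $m$ is an even integer with

$$4r\log_2(2ed/r)\le m\le d/200 .$$

Put $M=2^m$ and $\Delta=2^{m/2}$. The assumption implies $\Delta\ge d^2$. It allows $r=\lfloor10^{-5}d\rfloor$ with $m=2\lfloor d/400\rfloor$. For fixed $r$, it also allows $M=d^{O(r)}$.

Draw independent integer weights $a_1,\dots,a_d\in[M,2M)$. For $i\le m$, the weight $a_i$ is uniform among the odd multiples of $2^{i-1}$ in this interval. For $i>m$, it is uniform among all integers in the interval. Let $b\in\{0,1\}$ have the parity of $\sum_ia_i$, and define

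$$\mu_a(x)\propto\exp\big(-d\,(a\cdot x-b)^2\big),\qquad \ell(x)=\frac{a\cdot x-b}{2}\in\mathbb Z .\tag{2}$$

We call $\mathcal S=\{\ell=0\}$ the set of *solutions*. Write $N=|\mathcal S|$, and let $\sigma$ be the uniform law on $\mathcal S$.

This is the number-partitioning Hamiltonian (Mertens, 1998; Borgs et al., 2001), with an easy knapsack embedded in the weights in the spirit of Merkle & Hellman (1978). All statements in this section hold on a single event, determined by $a$, of probability $1-o(1)$.

**Algorithm 1** Direct sampler

1. Draw $x_{m+1},\dots,x_d$ uniformly, and set $x_1=\dots=x_m=-1$.
2. For $i=1,\dots,m$: if $2^i$ does not divide $\ell(x)$, set $x_i=+1$.
3. If $\ell(x)=0$, return $x$. Otherwise restart.

**Proposition 1 (The target is easy).** *Under Assumption 1, with probability $1-o(1)$ over $a$, Algorithm 1 uses at most $3\sqrt d$ trials in expectation. Its output law is $\sigma$, and $\mathrm{KL}(\sigma\|\mu_a)\le e^{-3d}$.*

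### 3.2 Slowly Annealed Jump Processes

**Theorem 1 (Tracking lower bound over all Ising paths).** *Under Assumption 1, the following holds with probability $1-o(1)$ over $a$. Let $(\pi_s)$ be any continuous path of Ising laws such that $\pi_0$ is a product law. Take any $r$-local generators and any initial law $\rho_0$.*

1. *If $T\le e^{\Delta/2}$ and $\|\rho_T-\mu_a\|_{\mathrm{TV}}\le c$, then at some time $t\le T$,*
$$\mathrm{KL}(\rho_t\|\pi_{t/T})\ge cm\qquad\text{and}\qquad\|\rho_t-\pi_{t/T}\|_{\mathrm{TV}}\ge c .$$
2. *If the path is $C^1$ and $\|\pi_1-\mu_a\|_{\mathrm{TV}}\le c$, then $\mathcal A_0(\pi)\ge ce^{\Delta}$.*

The path and the rates are chosen after $a$, with unlimited computation. There is no restriction on the length of the path or the size of its couplings. For $m=\Theta(d)$, the tracking error is extensive and the time threshold is doubly exponential. For polynomially bounded weights, the threshold is still at least $e^{d^2/2}$.

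The proof shows that an Ising law giving non-negligible weight to nearly all solutions must concentrate on a thin slab around the hyperplane $\ell=0$. Every point of that slab is a deep trap. Along any path, a constant fraction of the solutions therefore becomes frozen before acquiring its weight. The proof is in Appendix B.

**Remark 1 (Comparison with Anonymous (2026, Theorem 2)).** For the rank-one ferromagnet $\exp(\frac\beta d\sum_{i<j}x_ix_j)$, that theorem gives forward-KL error at most $d^5\beta^2/(4T)$ along the temperature path. Theorem 1 shows that no Ising path yields a comparable tracking guarantee for all rank-one models, even when the weights are polynomially bounded.

**Remark 2 (Relation to overlap gaps).** Gamarnik & Kızıldağ (2023) use the separation of near-optimal partitions to rule out stable algorithms and certain Markov chains. Our proof also uses separation. However, a path may depend on $a$ in an arbitrarily unstable way, and our instances are algorithmically easy. The additional ingredient is a constraint on *every* Ising law that gives weight to the solutions (Lemma 5).

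### 3.3 Application: Simulated and Parallel Tempering

**Theorem 2 (Torpid mixing over all Ising ladders).** *Under Assumption 1, the following holds with probability $1-o(1)$ over $a$. Let $\nu_0,\dots,\nu_n=\mu_a$ be any ladder of Ising laws with $n\le e^{\Delta/2}$. Every $r$-local parallel tempering chain has spectral gap at most $e^{-cm}$. Every $r$-local simulated tempering chain has spectral gap at most $e^{-cm}/w_n$.*

For $m=\Theta(d)$ and $w_n\ge e^{-o(d)}$, both relaxation times are $e^{\Omega(d)}$. No tracking condition is imposed, and $\nu_0$ is arbitrary. The proof is in Appendix C.

**Remark 3 (Comparison with Woodard et al. (2009)).** Their persistence criterion says that tempering is slow if a mode becomes too light before it becomes accessible. The last step of our proof is an argument of this type. The new point is that, for one fixed target, its hypothesis holds for every Ising ladder.

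## 4 HIGHER-ORDER PATHS AND UNMASKING

Two questions remain: whether ferromagnets are exempt, and whether higher-order interactions help. Section 4.1 gives a negative answer to both at the level of action. Section 4.2 removes the restriction on the order.

### 4.1 A Ferromagnet with No Low-Order Path

Let $p$ be a large prime and $R=\lfloor p^{1/5}\rfloor$. The spins are $Rp$ *hubs*, indexed by $\{1,\dots,R\}\times\mathbb F_p$, and $p^2$ *leaves*, indexed by $(u,v)\in\{0,\dots,p-1\}^2$. Thus $d=p^2+Rp$.

Leaf $(u,v)$ is adjacent to the hubs $(j,u+jv)$ for $1\le j\le R$. Its *home* is the adjacent hub with $j\equiv v\pmod R$. As in the designs of Nisan & Wigderson (1994), two leaves share at most one hub.

Let $\mu_{\mathrm F}$ be the zero-field Ising law with coupling $1$ between each leaf and its home, and coupling $\eta=d^{-2}$ on all other edges.

**Theorem 3 (Ferromagnetic lower bound).** *Let $2\le k\le d^{1/10}/4$. Let $(\pi_s)$ be any continuous path of laws of order $k$ from a product law to $\mu_{\mathrm F}$.*

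1. *For single-site heat-bath dynamics, every initial law and every $T\le\exp(cd^{2/5})$,*
$$\max_{t\le T}\|\rho_t-\pi_{t/T}\|_{\mathrm{TV}}\ge d^{-65k^3}.$$
2. *If the path is $C^1$, then $\mathcal A_0(\pi)\ge\exp(cd^{2/5})$ for all $r$-local generators with $r\le cd^{2/5}$.*

Zero-field ferromagnetic Ising models are computationally tractable (Jerrum & Sinclair, 1993; Randall & Wilson, 1999). Theorem 3 shows that a tracking guarantee of the form $\mathrm{poly}(d)/T$ nevertheless fails for this class, on all paths of the stated order. The example is a small perturbation of a forest of stars, and we claim neither a constant tracking error nor a tempering lower bound for it. The proof is in Appendix D.

### 4.2 Paths Built from Unmasking Posteriors

**Proposition 2 (Unrestricted paths).** *Every strictly positive law $\mu$ on $\Omega$ is joined to the uniform law by a $C^1$ path with $\mathcal A_0\le3d^3$ under single-site heat-bath dynamics. The path is an explicit function of the left-to-right unmasking posteriors $\mu(x_j\mid x_{<j})$.*

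This is ordinary sequential sampling written as an annealing path (Appendix E). For $\mu_a$, dynamic programming over partial sums computes these posteriors with $O(d^2M)$ arithmetic operations.

Take $r=1$ and the smallest admissible $m$, so that $M=O(d^4)$. By (1), Glauber dynamics tracks an efficiently computable path to $\mu_a$ within total variation $\varepsilon$ in time $d^3/\varepsilon^2$. By Theorem 1, it tracks no Ising path from a product law to $\mu_a$ within a small constant before time $e^{d^2/2}$. The target and the update rule are the same in both cases, so the separation comes from the form of the intermediate laws.

## 5 CONCLUSION AND DISCUSSION

Optimizing the path within the Ising family does not make annealing or tempering universal, even among easy targets. Unmasking posteriors supply intermediate laws that avoid this obstruction.

The results have three limits. First, the intermediate laws live on the original spins, with no hidden variables. Second, Theorems 1 and 3 do not exclude protocols that give up tracking and are accurate only at the end. Third, our constant-error and tempering bounds are for order two. Their key lemma fails at order four. Indeed, if $x'$ denotes $x$ with its first spin flipped, the energy $4d\,\ell(x)^2\ell(x')^2$ keeps all solutions heavy and frees that spin. Whether Theorem 2 extends to ladders of every fixed order remains open.

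## A USEFUL FACTS

We use three standard inequalities.

- Hypercontractivity: a quadratic $g$ satisfies $\|g\|_{L^q}\le(q-1)\|g\|$ under the uniform law, for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).
- Paley–Zygmund: $\mathbb P(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\mathbb EY^2)$ for $Y\ge0$.
- Data processing: $\mathrm{KL}(\rho\|\pi)\ge\rho(D)\log(1/\pi(D))-\log2$ for every event $D$.

**Lemma 1 (Cut bound).** *If $\sum_{x\in A,\,y\notin A}c_s(x,y)\le\phi$ for all $s>s_*$, then $\mathcal A_0(\pi)\ge|\pi_1(A)-\pi_{s_*}(A)|^2/\phi$.*

*Proof.* Any admissible flux satisfies $\partial_s\pi_s(A)=-\sum_{x\in A,\,y\notin A}J_s(x,y)$. By Cauchy–Schwarz, $|\partial_s\pi_s(A)|^2\le\phi\sum_{\{x,y\}}J_s(x,y)^2/c_s(x,y)$. Integrate over $[s_*,1]$ and apply Cauchy–Schwarz in $s$. □

## B PROOF OF THEOREM 1

### B.1 Main argument

For an integer $z$, let $N_z=|\{\ell=z\}|$, and let $\sigma_z$ be uniform on $\{\ell=z\}$. Put $u=a/|a|$, where $|\cdot|$ is the Euclidean norm, and $u_S=\prod_{i\in S}u_i$. Note that $\frac1{2\sqrt d}\le u_i\le\frac2{\sqrt d}$. Every $o(1)$ below is bounded by a deterministic null sequence depending only on $d$.

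**Properties of the weights.** The randomness of $a$ enters only through the next two lemmas. Both hold with probability $1-o(1)$ under Assumption 1.

**Lemma 2 (Separation).** *If $x\ne y$ differ in at most $r$ spins, then $|\ell(x)-\ell(y)|>\Delta$.*

**Lemma 3 (Moments of the level sets).** *Let $\gamma_j=\mathbb E(\mathrm iG)^j$ for a standard normal $G$. Thus $\gamma_0=1$, $\gamma_2=-1$, $\gamma_4=3$, and odd terms vanish. For all integers $|z|\le\Delta$ and all $|S|\le8$,*

$$N_z=(1+o(1))\sqrt{2/\pi}\;\frac{2^d}{|a|},\qquad\mathbb E_{\sigma_z}x_S=(\gamma_{|S|}+o(1))\,u_S .$$

Fix weights with both properties.

**Quadratics on the level sets.** Call $g(x)=g_0+v\cdot x+\sum_{i,j}W_{ij}x_ix_j$ *reduced* if $v\cdot a=0$, the matrix $W$ is symmetric with zero diagonal, and $Wa=0$. This is a weighted version of harmonicity on the slice (Filmus & Mossel, 2019).

**Lemma 4 (Anti-concentration).** *Every quadratic equals $g+\ell\cdot f$, with $g$ reduced and $f$ affine. There is an absolute $\delta_0\in(0,1)$ such that, for all $|z|\le\Delta$, all reduced $g$ and all $v\perp a$,*

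$$\mathbb E_{\sigma_z}g^2\le2\|g\|^2,\qquad\sigma_z\big(|g|\ge\tfrac12\|g\|\big)\ge\delta_0,\qquad\sigma_z\big(v\cdot x\le-\delta_0|v|\big)\ge\delta_0 .$$

**Rigidity.** Set

$$\delta=\delta_0/3,\qquad C_0=4/\sqrt{\delta_0},\qquad K=\frac{m\log2}{16C_0}.$$

For an Ising law $\pi$, its *light solutions* are $B(\pi)=\{x\in\mathcal S:\pi(x)\le e^{-K}/N\}$. Call $\pi$ *faithful* if $\sigma(B(\pi))<\delta$. Let $\mathcal T=\{|\ell|\le\Delta/4\}$.

**Lemma 5 (Faithful Ising laws are frozen).** *If $\pi$ is faithful, then $\pi(\mathcal T^c)\le e^{-\Delta}$. Moreover, $\pi(y)\le e^{-2\Delta}\pi(x)$ whenever $x\in\mathcal T$ and $y\ne x$ differs from $x$ in at most $r$ spins.*

**Completion of the argument.** From (2),

$$\mu_a(\mathcal S)^{-1}\le1+2^de^{-4d}\le1+e^{-3d}.\tag{3}$$

So $\mu_a$ is faithful and lies within total variation $e^{-3d}$ of $\sigma$.

If $\pi$ is faithful, reversibility gives $p(x,y)\le\pi(y)/\pi(x)$ for every $r$-local generator. By Lemma 5,

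$$\sum_yp(x,y)\le2^de^{-2\Delta}\le e^{-\Delta}\qquad(x\in\mathcal T).\tag{4}$$

A product law has at most one strict local maximum under single flips. Since $N\ge2$, Lemma 5 shows that $\pi_0$ is not faithful.

The map $s\mapsto\sigma(B(\pi_s))$ is upper semicontinuous. Hence there is a largest $s_*$ at which $\pi_{s_*}$ is not faithful. The set $B=B(\pi_{s_*})$ satisfies

$$\mu_a(B)\ge\delta-o(1),\qquad\pi_{s_*}(B)\le e^{-K}.\tag{5}$$

Put $D=B$ if $s_*=1$, and $D=B\cup\mathcal T^c$ otherwise. In the second case, continuity gives $\pi_{s_*}(\mathcal T^c)\le e^{-\Delta}$. In both cases $\pi_{s_*}(D)\le2e^{-K}$.

By (4), a trajectory outside $D$ at time $s_*T$ makes a further jump with probability at most $Te^{-\Delta}$. Therefore

$$\rho_T(B)\le\rho_{s_*T}(D)+e^{-\Delta/2}.$$

If $\|\rho_T-\mu_a\|_{\mathrm{TV}}\le\delta/4$, this yields $\rho_{s_*T}(D)\ge\delta/2$. The total-variation tracking error at time $s_*T$ is then at least $\delta/4$, and

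$$\mathrm{KL}(\rho_{s_*T}\|\pi_{s_*})\ge\tfrac\delta2(K-\log2)-\log2\ge cm .$$

This proves part 1.

For part 2, suppose $\|\pi_1-\mu_a\|_{\mathrm{TV}}\le\delta/4$. Then (5) gives $\pi_1(B)-\pi_{s_*}(B)\ge\delta/2$. By (4), the cut around $B$ has capacity at most $e^{-\Delta}$ for $s>s_*$. Lemma 1 gives $\mathcal A_0(\pi)\ge\delta^2e^\Delta/4$. □

### B.2 Proof of Lemma 2

We have $\ell(x)-\ell(y)=a\cdot v$, where $v=(x-y)/2\in\{0,\pm1\}^d$. At most $(2ed/r)^r\le2^{m/4}$ such vectors have between $1$ and $r$ nonzero entries. Fix one.

Suppose first that its support lies in $\{i\le m:2^{i-1}>\Delta\}$, and let $i$ be the least index in the support. Then $a\cdot v$ is an odd multiple of $2^{i-1}$, so $|a\cdot v|>\Delta$.

Otherwise, some weight in the support is uniform on an arithmetic progression with step $h\le2\Delta$ and $M/h$ terms. Conditioning on the other weights gives

$$\mathbb P(|a\cdot v|\le\Delta)\le\frac{2\Delta/h+1}{M/h}\le4\cdot2^{-m/2}.$$

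A union bound gives failure probability at most $4\cdot2^{-m/4}=o(1)$. □

### B.3 Proof of Lemma 3

We use the Fourier representation of Borgs et al. (2001). Since $a\cdot x-b$ is even,

$$F_z(S):=2^{-d}\sum_{\ell(x)=z}x_S=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-\mathrm i\xi(2z+b)}\prod_{j\in S}\mathrm i\sin(\xi a_j)\prod_{j\notin S}\cos(\xi a_j)\,d\xi .$$

**Large frequencies.** Let $\frac1{2M}\le|\xi|\le\frac\pi2$ and $j>m$. Then

$$\big|\mathbb Ee^{2\mathrm i\xi a_j}\big|=\frac{|\sin M\xi|}{M|\sin\xi|}\le0.96 .$$

Indeed, the ratio is at most $1/2$ when $|\xi|\ge\pi/M$, and at most $(1+o(1))\,2\sin(1/2)$ otherwise. Thus $\mathbb E\cos^2(\xi a_j)\le0.98$ and $\mathbb E|\cos(\xi a_j)|\le0.99$.

For every $z$, these frequencies contribute at most $\frac1\pi\int\prod_{j>m,\,j\notin S}|\cos(\xi a_j)|\,d\xi$, with the integral over the same range. This bound has expectation at most $0.99^{d-m-8}\le2e^{-d/100}$.

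By Markov's inequality and a union bound over $S$, all these contributions are at most $e^{-d/200}$ with probability $1-o(1)$. Since $M\le2^{d/200}$, this is $o(u_S/|a|)$.

**Small frequencies.** For $|\xi|\le\frac1{2M}$, substitute $\xi=\zeta/|a|$. The contribution to $|a|F_z(S)/u_S$ is

$$\frac1\pi\int_{|\zeta|\le|a|/(2M)}e^{-\mathrm i\zeta(2z+b)/|a|}\prod_{j\in S}\frac{\mathrm i\sin(\zeta u_j)}{u_j}\prod_{j\notin S}\cos(\zeta u_j)\,d\zeta .$$

On this range $|\zeta u_j|\le1$, so $0\le\cos(\zeta u_j)\le e^{-\zeta^2u_j^2/2}$. The integrand is therefore bounded by $|\zeta|^{|S|}e^{-\zeta^2/4}$.

For each fixed $\zeta$, the integrand differs from $(\mathrm i\zeta)^{|S|}e^{-\zeta^2/2}$ by $o(1)$, uniformly in $a$, $S$ and $|z|\le\Delta$. The range of integration contains $|\zeta|\le\sqrt d/2$. Dominated convergence gives

$$|a|F_z(S)/u_S=\sqrt{2/\pi}\,\gamma_{|S|}+o(1).$$

Both claims follow from $N_z=2^dF_z(\emptyset)$ and $\mathbb E_{\sigma_z}x_S=F_z(S)/F_z(\emptyset)$. □

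### B.4 Proof of Lemma 4

**Decomposition.** The degree-two part of $(a\cdot x)(w\cdot x)$ has off-diagonal entries $(a_iw_j+w_ia_j)/2$. Its Frobenius inner product with a symmetric zero-diagonal matrix $W$ is $w^{\mathsf T}Wa$. So the matrices with $Wa=0$ form the orthogonal complement of these degree-two parts.

Subtracting a suitable $\ell(x)(w\cdot x)$ from a quadratic therefore makes its degree-two part reduced. Subtracting a multiple of $\ell$ then makes its linear part orthogonal to $a$.

**Moments.** For a polynomial $f=\sum_S\hat f(S)x_S$ of degree at most $8$, put $\mathcal L(f)=\sum_S\gamma_{|S|}u_S\hat f(S)$. Since $\sum_{|S|=j}u_S^2\le1$, Lemma 3 and Cauchy–Schwarz give

$$\mathbb E_{\sigma_z}f=\mathcal L(f)+o(1)\|f\|,\qquad|\mathcal L(f)|\le C\|f\|.\tag{6}$$

Let $g=g_0+v\cdot x+q$ be reduced, with $q=\sum W_{ij}x_ix_j$. Then $\|g\|^2=g_0^2+|v|^2+2\sum W_{ij}^2$. The functional $\mathcal L$ vanishes on odd polynomials, and $\mathcal L(q)=-u^{\mathsf T}Wu=0$. Using $v\cdot u=0$ and $Wu=0$,

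$$\mathcal L\big((v\cdot x)^2\big)=|v|^2+\sum_iv_i^2u_i^2,$$

$$\mathcal L(q^2)=2\sum_{i,j}W_{ij}^2+4\sum_{i,j}W_{ij}^2u_j^2+6\sum_{i,j}W_{ij}^2u_i^2u_j^2 .$$

The three terms in the last line come from index pairs sharing two, one and zero elements. For the third, the matrix $V_{ij}=W_{ij}u_iu_j$ has zero row sums. Hence the sum of $V_{ij}V_{kl}$ over four distinct indices equals $2\sum V_{ij}^2$.

Thus $\mathcal L(g^2)=(1+O(1/d))\|g\|^2$. Hypercontractivity gives $\|g^2\|\le9\|g\|^2$ and $\|g^4\|\le7^4\|g\|^4$. By (6),

$$\mathbb E_{\sigma_z}g^2=(1+o(1))\|g\|^2,\qquad\mathbb E_{\sigma_z}g^4\le C\|g\|^4 .$$

This proves the first inequality. Paley–Zygmund applied to $g^2$ proves the second.

For the third, take $|v|=1$ and $Y=v\cdot x$ under $\sigma_z$. By (6), $\mathbb EY=o(1)$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge c$. So the negative part of $Y$ has mean at least $c/3$, and Paley–Zygmund applies to it. □

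### B.5 Proof of Lemma 5

By Lemma 4, we can write

$$-\log\pi(x)=\log N+g(x)+\lambda\,\ell(x)^2+\ell(x)\,(v_0+v\cdot x),\tag{7}$$

with $g$ reduced, $v\perp a$, and $\lambda,v_0\in\mathbb R$. Put $\theta=|v_0|+|v|$.

**Faithfulness bounds $g$.** At most $e^{-K}N\le\delta N$ solutions have $\pi(x)>e^K/N$, and fewer than $\delta N$ are light. Hence $\sigma(|g|\le K)>1-\delta_0$. This event must meet $\{|g|\ge\|g\|/2\}$. Since $g$ has at most $d^2$ coefficients,

$$\|g\|\le2K,\qquad\|g\|_\infty\le2Kd\le2\Delta .\tag{8}$$

**Normalization bounds $\lambda$ and $\theta$.** Choose a sign $\epsilon$ with $\epsilon v_0\le0$, and fix an integer $1\le z\le\Delta$. Under $\sigma_{\epsilon z}$, the event $\epsilon\,v\cdot x\le-\delta_0|v|$ has probability at least $\delta_0$. By (8) and Chebyshev's inequality, the event $|g|>C_0K$ has probability at most $8/C_0^2=\delta_0/2$.

Since $N_{\epsilon z}\ge N/2$, equation (7) gives

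$$\pi(\ell=\epsilon z)\ge\frac{\delta_0}4\,e^{-C_0K}\exp(-\lambda z^2+\delta_0\theta z).$$

These probabilities sum to at most one. With $Z=\lfloor\Delta^{1/4}\rfloor=\lfloor2^{m/8}\rfloor$,

$$\sum_{z=1}^Z\exp(-\lambda z^2+\delta_0\theta z)\le\frac4{\delta_0}\,2^{m/16}<\frac Ze .$$

So some $z\le Z$ satisfies $\lambda z^2>1+\delta_0\theta z$. It follows that

$$\lambda\ge\Delta^{-1/2},\qquad|v_0+v\cdot x|\le\sqrt d\,\theta\le\frac{\lambda\sqrt d\,Z}{\delta_0}\le\frac{\lambda\Delta}8\quad\text{for all }x.\tag{9}$$

**The slab.** If $|\ell(x)|>\Delta/4$, then (7)–(9) give

$$-\log\pi(x)\ge\lambda|\ell(x)|\big(|\ell(x)|-\Delta/8\big)-2\Delta\ge\Delta^{3/2}/32-2\Delta\ge2\Delta .$$

Hence $\pi(\mathcal T^c)\le2^de^{-2\Delta}\le e^{-\Delta}$.

Now let $x\in\mathcal T$, and let $y\ne x$ differ from $x$ in at most $r$ spins. Lemma 2 gives $|\ell(y)|\ge3\Delta/4$, so

$$\log\frac{\pi(x)}{\pi(y)}\ge\lambda\big(|\ell(y)|+|\ell(x)|\big)\big(|\ell(y)|-|\ell(x)|-\Delta/8\big)-4\Delta\ge\frac9{32}\Delta^{3/2}-4\Delta\ge2\Delta .\qquad\square$$

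## C PROOFS OF THEOREM 2 AND PROPOSITION 1

We keep the weights and notation of Appendix B.

*Proof of Theorem 2.* Let $j_*<n$ be the largest index for which $\nu_{j_*}$ is not faithful. Choose $B\subseteq B(\nu_{j_*})$ with $\delta/2\le\sigma(B)\le\delta$. If every level is faithful, put $j_*=-1$, choose any $B\subseteq\mathcal S$ of this size, and omit events concerning level $j_*$.

In both cases $\mathrm{Var}_{\mu_a}(\mathbf 1_B)\ge\delta/4$. By Lemma 2, any spin move with one endpoint in $B$ has its other endpoint outside $\mathcal T$.

Suppose that a function $f$ changes by at most one per step, and only on steps with an endpoint in a set $E$. Its Dirichlet form is then at most the stationary probability of $E$. So the spectral gap is at most $\mathbb P(E)/\mathrm{Var}(f)$.

For simulated tempering, take

$$f(x,j)=\mathbf 1\{x\in B,\ j>j_*\},\qquad E=\{x\in B,\ j=j_*\}\cup\{x\notin\mathcal T,\ j>j_*\}.$$

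Conditioning on $j$ gives $\mathrm{Var}(f)\ge w_n\delta/4$. Lemma 5 gives $\mathbb P(E)\le e^{-K}+e^{-\Delta}$.

For parallel tempering, with states $(x^0,\dots,x^n)$, take

$$f=\sum_{j>j_*}\mathbf 1\{x^j\in B\},\qquad E=\{x^{j_*}\in B\}\cup\bigcup_{j>j_*}\{x^j\notin\mathcal T\}.$$

Only a swap between levels $j_*$ and $j_*+1$ can change $f$. If it does, level $j_*$ holds a point of $B$ before or after the swap. Independence gives $\mathrm{Var}(f)\ge\delta/4$, and $\mathbb P(E)\le e^{-K}+(n+1)e^{-\Delta}$.

In both cases $\mathbb P(E)\le2e^{-K}$. Since $K$ is a constant multiple of $m$, the theorem follows. □

*Proof of Proposition 1.* Changing $x_i$ from $-1$ to $+1$ adds $a_i$ to $\ell$. For $i\le m$, this preserves $\ell$ modulo $2^{i-1}$ and changes it by $2^{i-1}$ modulo $2^i$. Step 2 therefore finds the unique completion with $\ell\equiv0\pmod M$.

Each solution is produced with probability $2^{m-d}$ per trial, so the output law is $\sigma$. By Lemma 3 and $|a|\le2M\sqrt d$, a trial succeeds with probability $N2^{m-d}\ge1/(3\sqrt d)$. Finally, $\mathrm{KL}(\sigma\|\mu_a)=-\log\mu_a(\mathcal S)\le e^{-3d}$ by (3). □

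## D PROOF OF THEOREM 3

### D.1 Main argument

Write $\mu=\mu_{\mathrm F}$, with hub spins $\tau$ and leaf spins $x$. Every hub is the home of at least $h=\lfloor p/R\rfloor=\Theta(d^{2/5})$ leaves, and $R\ge3k+1$.

Let $\mu^0$ be the same model with $\eta=0$. Under $\mu^0$, the hubs are uniform, and each leaf independently agrees with its home with probability $(1+e^{-2})^{-1}>0.85$. The weak couplings sum to at most one, so $e^{-2}\le\mu/\mu^0\le e^2$.

The main step is that the hub marginal detects every low-order perturbation.

**Lemma 6 (The hubs determine the Hamiltonian).** *Put $\Lambda=d^{16k^3}$. If $g(x,\tau)$ has degree at most $k$ and $G(\tau)=\mathbb E_\mu[g\mid\tau]$, then $\|g\|_\infty\le\Lambda\,(\mathbb E_\mu G^2)^{1/2}$.*

**The hub marginal must move.** Write $\pi_s\propto\mu e^{g_s}$, where $g_s$ has degree at most $k$ and $\mathbb E_\mu g_s=0$. Then $g_1=0$. Since $\pi_0$ is a product law, $g_0$ has Fourier coefficient $-1$ on each home edge, so $\|g_0\|_\infty\ge1$.

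Set $\varepsilon=1/(20\Lambda^2)$, and let $s_*$ be the last parameter with $\|g_{s_*}\|_\infty=\varepsilon$. For $s\ge s_*$, we have $\|g_s\|_\infty\le\varepsilon$ and $\pi_s\le e^3\mu^0$.

Take $g=g_{s_*}$. Since $|e^g-1-g|\le\varepsilon^2$,

$$\Big|\frac{\pi_{s_*}(\tau)}{\mu(\tau)}-1-G(\tau)\Big|\le3\varepsilon^2 .$$

Lemma 6 and $|G|\le\varepsilon$ give $\mathbb E_\mu|G|\ge\mathbb E_\mu G^2/\varepsilon\ge\varepsilon/\Lambda^2=20\varepsilon^2$. Hence some event $A$ determined by the hubs satisfies

$$|\mu(A)-\pi_{s_*}(A)|\ge8\varepsilon^2=d^{-64k^3}/50 .\tag{10}$$

Because $k^3\log d=o(h)$, the right side is $e^{-o(h)}$.

**Action.** Let $\mathcal G$ be the event that every hub agrees with at least three quarters of its home leaves. Hoeffding's inequality gives $\pi_s(\mathcal G^c)\le e^3d\,e^{-h/50}$ for $s\ge s_*$.

Two configurations in $\mathcal G$ with different hub spins differ in at least $h/2$ leaves. For $r<h/2$, every jump across $A$ thus has an endpoint in $\mathcal G^c$. The cut therefore has capacity at most $\pi_s(\mathcal G^c)$. Lemma 1 and (10) prove part 2.

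**Tracking.** Run single-site heat-bath dynamics on $[s_*T,T]$, first from the law $\mu^0$. At a leaf update, the local field towards the spin of its home is at least $1-R\eta-\varepsilon\ge0.9$. The leaf then agrees with its home with probability at least $0.85$.

Attach to the leaves independent Bernoulli$(0.85)$ marks. Refresh a mark whenever its leaf is updated, using the uniform variable of that update. We can couple so that, until the first hub flip, every leaf with mark one agrees with its home. Given the clock and the chosen sites, the marks are i.i.d. at each time.

At an update of a hub, fewer than three quarters of its home leaves have mark one with probability at most $e^{-h/50}$. Otherwise, if no hub has flipped yet, the field towards its current spin is at least $h/2-1$. It then flips with probability at most $e^{2-h}$.

The expected number of updates is at most $T$, so some hub flips with probability at most $2Te^{-h/50}$. Starting from $\pi_{s_*}$ multiplies this bound by at most $e^3$. Markov evolution contracts total variation, so (10) yields

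$$8\varepsilon^2\le\|\rho_{s_*T}-\pi_{s_*}\|_{\mathrm{TV}}+2e^3Te^{-h/50}+\|\rho_T-\mu\|_{\mathrm{TV}} .$$

For $T\le e^{h/100}$, one of the two distances is at least $\varepsilon^2\ge d^{-65k^3}$. This proves part 1. □

### D.2 Proof of Lemma 6

We first treat one leaf.

**Fact 7 (One leaf).** *Let $|P|=2k+1$ and $\psi(\tau)=\tanh(h_0+\eta\sum_{j\in P}\tau_j)$, where the argument always lies in $[-2,2]$. Let $\Pi$ project functions on $\{\pm1\}^P$ onto the monomials of degree greater than $k$. Every $f$ of degree at most $k$ satisfies $\|\Pi(f\psi)\|\ge d^{-8k}\|f\|$.*

*Proof.* Put $\lambda=\tanh2\eta\in[\eta,\frac12]$ and $e^\pm_U=\prod_{j\in U}(1\pm\lambda\tau_j)$. Each of the families $(e^+_U)_U$ and $(e^-_U)_U$ is a basis. Its members with $|U|\le k$ span the polynomials of degree at most $k$.

Write $\psi=(E-1)/(E+1)$, where $E=A\,e^+_P\le e^4$ and $A=e^{2h_0}\cosh(2\eta)^{|P|}\ge e^{-4}$. Let $f_1=f\psi-\Pi(f\psi)$, which has degree at most $k$. Then

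$$F:=(E+1)\,\Pi(f\psi)=E\,(f-f_1)-(f+f_1).$$

Expand $f-f_1=\sum_{|U|\le k}c_Ue^-_U$. We have

$$E\,e^-_U=A(1-\lambda^2)^{|U|}\,e^+_{P\setminus U},\qquad|P\setminus U|>k .$$

So $A(1-\lambda^2)^{|U|}c_U$ is the coefficient of $e^+_{P\setminus U}$ in $F$.

In one variable, $\alpha+\beta\tau=(\alpha-\beta/\lambda)+(\beta/\lambda)(1+\lambda\tau)$. Both coefficients are at most $\lambda^{-1}$ times the supremum norm in absolute value. Applying this in each variable bounds every coefficient of $F$ by $\lambda^{-|P|}\|F\|_\infty$.

It follows that $\|f-f_1\|_\infty\le(C/\eta)^{|P|}\|F\|_\infty$. The same bound, with a larger $C$, holds for $f+f_1=E(f-f_1)-F$, and hence for $f$.

Finally, $\|F\|_\infty\le(e^4+1)2^{|P|/2}\|\Pi(f\psi)\|$. The claim follows because $(Cd^2)^{2k+1}\le d^{8k}$ for $k\ge2$ and large $d$. □

*Proof of Lemma 6.* Expand $g=\sum_Sx_Sg_S(\tau)$ over sets $S$ of leaves, with $\deg g_S\le k-|S|$. Given $\tau$, the leaves are independent. Their means $\psi_i(\tau)$ are the hyperbolic tangents of their local fields. With $\psi_S=\prod_{i\in S}\psi_i$,

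$$G=\sum_{|S|\le k}g_S\psi_S .$$

Fix $S$. For each $i\in S$, choose a set $P_i$ of $2k+1$ hubs adjacent to $i$, excluding its home and all hubs adjacent to another leaf of $S$. This is possible because $R\ge3k+1$.

Let $\Pi_S$ project onto the monomials having degree greater than $k$ in every $P_i$. For $S=\emptyset$, it is the identity.

Suppose $i\in S\setminus S'$. Each $\psi_j$ with $j\in S'$ depends on at most one hub of $P_i$. So $g_{S'}\psi_{S'}$ has degree at most $(k-|S'|)+|S'|=k$ in $P_i$. Thus $\Pi_S$ annihilates every term with $S'\not\supseteq S$.

For the term $S'=S$, fix the hubs outside $\bigcup_iP_i$. The map $f\mapsto\Pi_S(f\psi_S)$ is then a tensor product of $|S|$ maps covered by Fact 7, and $g_S$ lies in the tensor product of their domains. Least singular values multiply under tensor products. Averaging the squared inequality over the fixed hubs, and using $|\psi_j|\le1$, gives

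$$d^{-8k^2}\|g_S\|\le\|\Pi_S(g_S\psi_S)\|\le\|G\|+\sum_{S'\supsetneq S}\|g_{S'}\| .$$

Put $\Sigma_j=\|G\|+\sum_{|S|\ge j}\|g_S\|$. Then $\Sigma_{k+1}=\|G\|$, and for $j\le k$,

$$\Sigma_j\le(1+d^{\,j+8k^2})\,\Sigma_{j+1}\le d^{10k^2}\Sigma_{j+1}.$$

Hence $\Sigma_0\le d^{15k^3}\|G\|$.

Each $g_S$ has degree at most $k$, so $\|g\|_\infty\le d^k\Sigma_0$. The hub marginal of $\mu$ has density at least $e^{-2}$ with respect to the uniform law, so $\|G\|\le e\,(\mathbb E_\mu G^2)^{1/2}$. Since $e\,d^k\le d^{k^3}$, the lemma follows. □

## E PROOF OF PROPOSITION 2

Write $\mu(x_j=1\mid x_{<j})=\sin^2\theta_j(x_{<j})$ with $\theta_j\in(0,\pi/2)$. Let $\chi(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define $\pi_s$ by its sequential conditionals

$$q_{j,s}:=\pi_s(x_j=1\mid x_{<j})=\sin^2\theta_{j,s},\qquad\theta_{j,s}=\tfrac\pi4+\chi(sd-j+1)\big(\theta_j-\tfrac\pi4\big).$$

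This is a $C^1$ path from the uniform law to $\mu$.

For $(j-1)/d\le s\le j/d$, only the $j$th conditional moves, and all later spins are independent and uniform. Thus $q_{j,s}$ is also the heat-bath probability at site $j$.

On each edge in direction $j$, send flux $\pi_s(x_{-j})\,\partial_sq_{j,s}$ from $x_j=-1$ to $x_j=+1$. This flux is admissible, and the edge has capacity $\pi_s(x_{-j})\,q_{j,s}(1-q_{j,s})/d$. The total energy is

$$d\;\mathbb E_{\pi_s}\frac{(\partial_sq_{j,s})^2}{q_{j,s}(1-q_{j,s})}=4d\;\mathbb E_{\pi_s}(\partial_s\theta_{j,s})^2\le\frac{\pi^2}4\,d^3\,\chi'(sd-j+1)^2 .$$

Since $\int_0^1\chi'^2=6/5$, integrating over the $d$ stages gives $\mathcal A_0\le\frac{3\pi^2}{10}d^3\le3d^3$. □
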